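\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Spectral equivalence of unsymmetric kernel matrices\\ under individual shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wenzel and Iske showed that the kernel matrix of a finitely smooth, translational invariant kernel keeps its spectral properties if all evaluation points are shifted by one common vector that is small compared to the separation distance $q$. They left open the case in which every point has its own shift.

We treat this case for kernels of Sobolev smoothness $\tau>d/2$ and centers in a bounded Lipschitz domain. If the centers have fill distance $h$, every singular value is preserved up to a factor $1\pm\varepsilon$ under individual shifts of length at most $c_\varepsilon q/\Lambda$, where $\Lambda=1$ for $\tau<3/2$, $\Lambda=(1+\log(h/q))^{1/2}$ for $\tau=3/2$, and $\Lambda=(h/q)^{\tau-3/2}$ for $\tau>3/2$. A common shift of length $c_\varepsilon q$ may be added.

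For $d\ge2$ this order is optimal for every radial kernel of this class: in a cube, we construct centers for which shifts of order $q/\Lambda$ make the matrix singular. For the Rayleigh quotient the admissible length is of order $q^{\max(1,\tau)}$, and this is optimal in every dimension. As applications, we obtain stability and error bounds for interpolation with nodes that differ from the centers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Interpolation by kernels is a standard way of recovering a function from scattered data \cite{wendland}. For a strictly positive definite kernel $k$, centers $X=\{x_1,\dots,x_n\}\subset\Omega\subset\R^d$ and nodes $Y=\{y_1,\dots,y_n\}$, one looks for a function
\begin{equation}
\label{eq:salpha}
s_\alpha=\sum_{j=1}^n\alpha_jk(\cdot,x_j)
\end{equation}
with prescribed values on $Y$. The matrix of this linear system is $k(Y,X)=(k(y_i,x_j))_{i,j}$. For $Y=X$ it is positive definite, and its smallest eigenvalue is controlled by the separation distance $q_X=\frac12\min_{i\ne j}\|x_i-x_j\|$, see \cite{schaback,wendland}. For $Y\neq X$ it need not be invertible.

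Unsymmetric matrices of this kind were studied by Quak, Sivakumar and Ward \cite{qsw,sw} in connection with least squares approximation. Recently, Wenzel and Iske \cite[Theorem 3]{wi} considered translational invariant kernels of finite smoothness $\tau>d/2$ and bounded $\Omega$, and proved
\begin{equation}
\label{eq:wi}
\tfrac34\,\alpha^\top k(X,X)\alpha\le\alpha^\top k(X+b,X)\alpha\le\alpha^\top k(X,X)\alpha
\qquad\text{for }\|b\|<cq_X .
\end{equation}
Their proof uses that a common shift $b$ is a Fourier multiplier. They pose the case of different shifts per point as a problem, and suggest that it calls for singular values instead of Rayleigh quotients.

The present paper addresses this problem. The answer involves the fill distance $h_X=\sup_{x\in\Omega}\min_i\|x-x_i\|$, the mesh ratio $\rho_X=h_X/q_X$ and the function
\begin{equation}
\label{eq:Lambda}
\Lambda(\rho):=\begin{cases}1,&\tau<3/2,\\ (1+\log\rho)^{1/2},&\tau=3/2,\\ \rho^{\tau-3/2},&\tau>3/2,\end{cases}\qquad\rho\ge1 .
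\end{equation}
Let $\Omega$ be a bounded Lipschitz domain, and let $k$ be any kernel whose native space is norm-equivalent to $H^\tau(\R^d)$. Let $y_i=x_i+b+b_i$ with $\|b\|\le cq_X$, where $c=c(\varepsilon,k,\Omega)$. Theorem~\ref{th:main1} shows that, up to a factor $1\pm\varepsilon$, the matrices $k(Y,X)$ and $k(X,X)$ have
\begin{itemize}
\item the same Rayleigh quotients if $\max_i\|b_i\|\le c\,q_X^{\max(1,\tau)}$,
\item the same singular values if $\max_i\|b_i\|\le c\,q_X/\Lambda(\rho_X)$.
\end{itemize}
Thus, for quasi-uniform centers, every node may be moved by a fixed fraction of $q_X$ with little effect on the singular values.

Theorem~\ref{th:main2} gives matching examples in a cube. Shifts of the first order can destroy the positivity of the Rayleigh quotient, already on a grid. For $d\ge2$ and radial kernels, shifts of the second order can make $k(Y,X)$ singular, for every order of magnitude of the mesh ratio. In particular, for these kernels and $\tau\ge3/2$, no condition $\max_i\|b_i\|\le cq_X$ with $c$ independent of $X$ ensures invertibility.

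Section~\ref{sec:background} fixes the setting and recalls the known results that we use. Section~\ref{sec:equiv} proves the spectral equivalence, and Section~\ref{sec:sharp} its optimality. Applications and examples follow in Section~\ref{sec:appl}, and open questions in Section~\ref{sec:outlook}.

\section{Background}
\label{sec:background}

All functions are real valued, $\|\cdot\|$ is the Euclidean or spectral norm, and $B_r(x)$ is an open ball. Function spaces refer to $\R^d$ unless a domain is given, and $\|f\|_{H^\tau}^2=\int(1+\|\omega\|^2)^\tau|\hat f(\omega)|^2\dd\omega$ with the unitary Fourier transform. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are ordered decreasingly.

We call $k:\R^d\times\R^d\to\R$ a \emph{Sobolev kernel of smoothness} $\tau>d/2$ if its reproducing kernel Hilbert space is $H^\tau$, with a norm $\|\cdot\|_k$ equivalent to $\|\cdot\|_{H^\tau}$. This holds if $k(x,z)=\Phi(x-z)$ with $\hat\Phi(\omega)\asymp(1+\|\omega\|^2)^{-\tau}$, which is the assumption of \cite{wi} and covers the Mat\'ern and Wendland kernels. We set
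\[
\nu:=\tau-d/2,\qquad m:=\lceil\tau\rceil,\qquad\gamma:=\min(1,\nu/2).
\]

Throughout, $\Omega$ is a bounded Lipschitz domain (open and connected), and $X\subset\Omega$ consists of $n\ge2$ distinct points. The disjoint balls $B_{q_X}(x_i)$ cannot cover $\Omega$, so $q_X\le h_X\le\operatorname{diam}\Omega$. The nodes $y_i$ are not required to be distinct or to lie in $\Omega$. Unless stated otherwise, the constants $c,C>0$ depend only on $d,\tau,k,\Omega$, and they may change from line to line.

Let $V_X$ be the space of the functions in Eq.~\eqref{eq:salpha}. We have
\[
k(Y,X)\alpha=s_\alpha|_Y,\qquad\langle s_\alpha,f\rangle_k=\alpha^\top f|_X,\qquad\|s_\alpha\|_k^2=\alpha^\top k(X,X)\alpha .
\]
The interpolant $s_{f,X}\in V_X$ of $f$ on $X$ is the orthogonal projection of $f$ onto $V_X$.

Fix $\phi\in C_c^\infty(B_1(0))$ with $\phi=1$ on $B_{1/2}(0)$, and put $\phi_u:=\sum_iu_i\phi((\cdot-x_i)/q_X)$ for $u\in\R^n$. This function equals $u_i$ on $\overline{B_{q_X/2}(x_i)}$. Its summands have disjoint supports, so $\|\phi_u\|_{H^\mu}\le Cq_X^{d/2-\mu}\|u\|$ for $\mu\in\{0,m\}$, and by H\"older's inequality also for $\mu=\tau$. Together with $\|\alpha\|^2=\langle s_\alpha,\phi_\alpha\rangle_k$ this gives
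\begin{equation}
\label{eq:stab}
\|\phi_u\|_k\le Cq_X^{-\nu}\|u\|,\qquad\|\alpha\|\le Cq_X^{-\nu}\|s_\alpha\|_k .
\end{equation}
The second inequality is the classical bound $\lambda_{\min}(k(X,X))\ge cq_X^{2\tau-d}$, see \cite[Chapter 12]{wendland}.

We use three further standard results for $f\in H^\tau$. The first is the zeros lemma (\cite{nww}, and \cite{alt} for all real $\tau>d/2$):
\begin{equation}
\label{eq:zeros}
f|_X=0\quad\Longrightarrow\quad\|f\|_{L^2(\Omega)}\le Ch_X^\tau\|f\|_{H^\tau}.
\end{equation}
It is stated there for $h_X\le h_0$, and it is trivial for $h_X>h_0$.

The second is Stein's extension theorem \cite[Chapter VI]{stein}, combined with interpolation between integer orders. It provides a function $Ef$ with
\begin{equation}
\label{eq:stein}
Ef=f\ \text{ on }\Omega,\qquad\|Ef\|_{L^2}\le C\|f\|_{L^2(\Omega)},\qquad\|Ef\|_{H^\tau}\le C\|f\|_{H^\tau}.
\end{equation}

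The third is the Bramble--Hilbert lemma \cite{ds}, combined with the Sobolev embedding and scaling. For every ball $B$ of radius $r$ there is a polynomial $p$ of degree less than $m$ with
\begin{equation}
\label{eq:bh}
\max_{\overline B}|f-p|\le Cr^\nu|f|_{H^\tau(B)} .
\end{equation}
Here $|\cdot|_{H^\tau(B)}$ is the Sobolev--Slobodeckij seminorm. For a family of balls that covers no point more than $M$ times, it satisfies $\sum_B|f|^2_{H^\tau(B)}\le CM\|f\|_{H^\tau}^2$.

\section{Bounds for kernel matrices with individual shifts}
\label{sec:equiv}

Our first main result rests on an estimate for the values that a function vanishing on $X$ can take close to $X$. We derive this estimate first. In this section we write $q=q_X$, $h=h_X$ and $\rho=\rho_X$.

\subsection{Preliminary estimates}

Let $U_i:=\overline{B_{q/2}(x_i)}$. For a continuous scalar, vector or matrix valued function $v$ we define
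\[
[v]:=\Big(\sum_{i=1}^n\max_{x\in U_i}\|v(x)\|^2\Big)^{1/2}.
\]
We decompose $f\in H^\tau$ dyadically, starting from the frequency $1/q$. For $j\in\Z$ let $\kappa_j:=2^j/q$, let $\hat f_j$ be the restriction of $\hat f$ to $\{\kappa_{j-1}<\|\omega\|\le\kappa_j\}$, and put
\[
f^{\rm lo}:=\sum_{j\le0}f_j,\qquad f^{\rm hi}:=\sum_{j\ge1}f_j .
\]
Since $\hat f\in L^1$, both series converge uniformly, and so do all termwise derivatives of the first one. Moreover,
\begin{equation}
\label{eq:lp}
\sum_{j\in\Z}\kappa_j^{2\tau}\|f_j\|_{L^2}^2\le C\|f\|_{H^\tau}^2 .
\end{equation}
The first part of the following lemma is the classical Plancherel--P\'olya inequality.

\begin{lemma}
\label{lem:pp}
If $v\in L^2$ and $\hat v$ vanishes outside $\overline{B_\kappa(0)}$ for some $\kappa\ge1/q$, then
\begin{equation}
\label{eq:pp}
[v]\le C\kappa^{d/2}\|v\|_{L^2}.
\end{equation}
If $f\in H^\tau$ and $\max_i\|y_i-x_i\|\le\delta q$ with $\delta\le1/2$, then
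\begin{equation}
\label{eq:high}
\big\|f^{\rm hi}|_X\big\|\le Cq^\nu\|f\|_{H^\tau},\qquad
\big\|f^{\rm hi}|_Y-f^{\rm hi}|_X\big\|\le C\delta^\gamma q^\nu\|f\|_{H^\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z_i$ maximize $|v|$ on $U_i$. The balls $B_i=B_{1/(2\kappa)}(z_i)$ are disjoint, and the scaled Sobolev inequality gives
\[
|v(z_i)|^2\le C\kappa^d\sum_{|\mu|\le d}\kappa^{-2|\mu|}\|\partial^\mu v\|^2_{L^2(B_i)} .
\]
Summing over $i$ and using $\|\partial^\mu v\|_{L^2}\le\kappa^{|\mu|}\|v\|_{L^2}$ proves Eq.~\eqref{eq:pp}.

For $j\ge1$, Eqs.~\eqref{eq:lp} and \eqref{eq:pp} yield $[f_j]+\kappa_j^{-1}[\nabla f_j]\le C2^{-j\nu}q^\nu\|f\|_{H^\tau}$. Therefore
\[
\big\|f_j|_Y-f_j|_X\big\|\le\min\big(2[f_j],\,\delta q[\nabla f_j]\big)\le C(2^j\delta)^\gamma\,2^{-j\nu}q^\nu\|f\|_{H^\tau}.
\]
As $\gamma<\nu$, summation over $j\ge1$ gives both claims in Eq.~\eqref{eq:high}.
\end{proof}

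The next proposition is the central step, and it is the source of the critical smoothness $3/2$. If a function is small but steep at $x_i$, then it has a zero on every line of a tube of width comparable to $q$ around $x_i$. On each such line, Rolle's theorem forces the derivative back to zero before the next zero of the function. The slopes at the zeros are therefore controlled by the quadratic variation of the derivative. The bound for this variation is Peetre's embedding of the Besov space $\dot B^{1/2}_{2,1}(\R)$ \cite{peetre}. Its use along lines is familiar from the theory of superposition operators \cite{bls}. We include the short argument.

\begin{prop}
\label{prop:grad}
For every $f\in H^\tau$, the function $g=f^{\rm lo}$ satisfies
\[
[\nabla g]\le C\Big(q^{-1}\big\|g|_X\big\|+q^{(1-d)/2}\,\mathcal B(f)\Big),
\qquad\text{where }\ \mathcal B(f):=\sum_{j\le0}\kappa_j^{3/2}\|f_j\|_{L^2}.
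\]
\end{prop}

\begin{proof}
We write $x=(t,x')\in\R\times\R^{d-1}$. For $d=1$, the variable $x'$ and the integration over it are omitted.

\emph{Step 1: slopes at the zeros on a line.}
For $v\in C^1(\R)$ let $\operatorname{Var}(v)$ be the supremum of $(\sum_l|v(\xi_l)-v(t_l)|^2)^{1/2}$ over all finite families of disjoint intervals $[t_l,\xi_l]$. Real numbers $\xi,\eta$ satisfy $(\xi-\eta)^2\le2\,\big|\xi|\xi|-\eta|\eta|\big|$, and $(v|v|)'=2|v|v'$. Hence $\operatorname{Var}(v)^2\le4\int_\R|vv'|$. By the triangle inequality in $\ell^2$,
\[
\operatorname{Var}\big(\partial_1g(\cdot,x')\big)\le W(x'):=2\sum_{j\le0}\Big(\int_\R\big|\partial_1f_j(t,x')\,\partial_1^2f_j(t,x')\big|\dd t\Big)^{1/2},
\]
and the Minkowski and Cauchy--Schwarz inequalities give $\|W\|_{L^2(\R^{d-1})}\le2\mathcal B(f)$.

Let $t_1<\dots<t_L$ be zeros of $g(\cdot,x')$, and put $t_{L+1}=\infty$. Since $\hat g\in L^1$, the function $g$ tends to zero at infinity. Rolle's theorem thus provides $\xi_l\in(t_l,t_{l+1})$ with $\partial_1g(\xi_l,x')=0$ for $l=1,\dots,L$. It follows that
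\begin{equation}
\label{eq:rolle}
\sum_{l=1}^L|\partial_1g(t_l,x')|^2\le W(x')^2 .
\end{equation}

\emph{Step 2: points at which $g$ is steep.}
Put $p_i:=\|\nabla g(x_i)\|_\infty$ and $M_i:=\max_{U_i}\|\nabla^2g\|$. We call the index $i$ \emph{steep} if
\[
|g(x_i)|<qp_i/16\qquad\text{and}\qquad qM_i<p_i/2 .
\]
Let $I_1$ be the set of steep indices with $|\partial_1g(x_i)|=p_i$, and let $i\in I_1$. For $|t|\le q/4$ and $z\in\R^{d-1}$ with $\|z\|_1\le q/16$, the point $x_i+(t,z)$ lies in $U_i$, and Taylor's formula gives
\[
\big|g(x_i+(t,z))-t\,\partial_1g(x_i)\big|\le|g(x_i)|+p_i\|z\|_1+\tfrac18q^2M_i<\tfrac3{16}qp_i .
\]
So $g(x_i+(t,z))$ has opposite signs at $t=\pm q/4$. Consequently, for every $x'$ in
\[
D_i:=\{x'\in\R^{d-1}:\|x'-x_i'\|_1\le q/16\},
\]
the line $\R\times\{x'\}$ contains a zero of $g$ in $U_i$. At this zero we have $|\partial_1g|\ge p_i-qM_i/2\ge p_i/2$. The sets $U_i$ are disjoint, so Eq.~\eqref{eq:rolle} implies $\sum_{i\in I_1}p_i^2\,\mathbf 1_{D_i}\le4W^2$. We integrate over $x'$ and repeat the argument for the other coordinate directions. This gives
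\begin{equation}
\label{eq:steep}
q^{d-1}\sum_{i\text{ steep}}p_i^2\le C\mathcal B(f)^2 .
\end{equation}

\emph{Step 3: the remaining terms.}
If $i$ is not steep, then $p_i\le16|g(x_i)|/q+2qM_i$. For every $i$ we have $\max_{U_i}\|\nabla g\|\le\sqrt d\,p_i+qM_i$. In view of Eq.~\eqref{eq:steep} it only remains to bound $q[\nabla^2g]$. By Eq.~\eqref{eq:pp}, and because $\kappa_j\le1/q$ for $j\le0$,
\[
q[\nabla^2g]\le Cq^{1-d/2}\sum_{j\le0}\kappa_j^2\|f_j\|_{L^2}\le Cq^{(1-d)/2}\mathcal B(f).\qedhere
\]
\end{proof}

We can now prove the announced estimate.

\begin{prop}
\label{prop:zeros}
Let $f\in H^\tau$ vanish on $X$, and let $\max_i\|y_i-x_i\|\le\delta q$ with $0<\delta\le1/2$. Then
\[
\big\|f|_Y\big\|\le C\big(\delta\Lambda(\rho)+\delta^\gamma\big)\,q^\nu\|f\|_{H^\tau}.
\]
\end{prop}

\begin{proof}
Let $\|f\|_{H^\tau}=1$ and $F:=Ef$. By Eqs.~\eqref{eq:zeros} and \eqref{eq:stein} we have $F|_X=0$, $\|F\|_{L^2}\le Ch^\tau$ and $\|F\|_{H^\tau}\le C$. We split the sum $\mathcal B(F)$ at the frequency $1/h$. For $\kappa_j\le1/h$ we use $\|F_j\|_{L^2}\le Ch^\tau$. For the other terms we use the Cauchy--Schwarz inequality and Eq.~\eqref{eq:lp}. Writing $l=-j$, we obtain
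\[
\mathcal B(F)\le Ch^{\tau-3/2}+Cq^{\tau-3/2}\Big(\sum_{1\le2^l<\rho}2^{l(2\tau-3)}\Big)^{1/2}\le Cq^{\tau-3/2}\Lambda(\rho).
\]
Furthermore, $\|F^{\rm lo}|_X\|=\|F^{\rm hi}|_X\|\le Cq^\nu$ by Eq.~\eqref{eq:high}. Since $(1-d)/2+\tau-3/2=\nu-1$, Proposition~\ref{prop:grad} yields $[\nabla F^{\rm lo}]\le Cq^{\nu-1}\Lambda(\rho)$. Using Eq.~\eqref{eq:high} again, we get
\[
\big\|F|_Y\big\|=\big\|F|_Y-F|_X\big\|\le\delta q[\nabla F^{\rm lo}]+C\delta^\gamma q^\nu\le C\big(\delta\Lambda(\rho)+\delta^\gamma\big)q^\nu .
\]

It remains to treat $v:=f-F$, which vanishes on $\Omega$. The balls $B_i=B_{\delta q}(x_i)$ are disjoint. By the interior cone condition, $B_i\cap\Omega$ contains a ball of radius $\theta\delta q$, where $\theta>0$ depends only on $\Omega$. Apply Eq.~\eqref{eq:bh} to $v$ on $B_i$. The resulting polynomial is bounded by $C(\delta q)^\nu|v|_{H^\tau(B_i)}$ on the smaller ball, because $v=0$ there. By the equivalence of norms on polynomials of degree less than $m$, the same bound holds on $\overline{B_i}$ with a larger constant. Hence $|v(y_i)|\le C(\delta q)^\nu|v|_{H^\tau(B_i)}$, and so $\|v|_Y\|\le C\delta^\nu q^\nu\le C\delta^\gamma q^\nu$.
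\end{proof}

To include a common shift in the statement on singular values, we need an elementary fact. Its lower bound is a case of an inequality of Fan and Hoffman \cite{fh}.

\begin{lemma}
\label{lem:matrix}
Let $K\in\R^{n\times n}$ be symmetric and positive definite, and let $A=K^{1/2}(I+G)K^{1/2}$ with $\|G\|\le\varepsilon<1$. Then $(1-\varepsilon)\lambda_j(K)\le\sigma_j(A)\le(1+\varepsilon)\lambda_j(K)$ for all $j$.
\end{lemma}

\begin{proof}
On the span of the first $j$ eigenvectors of $K$ we have
\[
\|A\alpha\|\,\|\alpha\|\ge\alpha^\top A\alpha\ge(1-\varepsilon)\,\alpha^\top K\alpha\ge(1-\varepsilon)\lambda_j(K)\|\alpha\|^2,
\]
so the max-min principle gives the lower bound. For a unit vector $w$ and $t=w^\top Gw$,
\[
(1+\varepsilon)\,w^\top(I+G)w-\|(I+G)w\|^2\ge(1+\varepsilon)(1+t)-(1+2t+\varepsilon^2)=(1-\varepsilon)(\varepsilon-t)\ge0 .
\]
Substituting $v=(I+G)w$ shows that $v^\top(I+G)^{-1}v\ge(1+\varepsilon)^{-1}\|v\|^2$ for all $v$. Hence $\alpha^\top A^{-1}\alpha\ge(1+\varepsilon)^{-1}\alpha^\top K^{-1}\alpha$ for all $\alpha$. The first argument, applied to $A^{-1}$ and $K^{-1}$ with the index $n+1-j$, now gives the upper bound.
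\end{proof}

\subsection{Spectral equivalence under individual shifts}

\begin{theorem}[Main result 1]
\label{th:main1}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $k$ be a Sobolev kernel of smoothness $\tau>d/2$, and let $\varepsilon\in(0,1)$. There is a constant $c_\varepsilon>0$, depending only on $\varepsilon,d,\tau,k,\Omega$, with the following property. Let $X\subset\Omega$ consist of $n\ge2$ distinct points, put $K=k(X,X)$, and let
\[
y_i=x_i+b+b_i,\qquad\|b\|\le c_\varepsilon q_X,\qquad\beta:=\max_i\|b_i\| .
\]
\begin{enumerate}
\item[(a)] If $\beta\le c_\varepsilon\,q_X^{\max(1,\tau)}$, then $\|K^{-1/2}k(Y,X)K^{-1/2}-I\|\le\varepsilon$. In particular,
\begin{equation}
\label{eq:rayleigh}
(1-\varepsilon)\,\alpha^\top K\alpha\le\alpha^\top k(Y,X)\alpha\le(1+\varepsilon)\,\alpha^\top K\alpha\qquad\text{for all }\alpha\in\R^n .
\end{equation}
\item[(b)] If $\beta\le c_\varepsilon\,q_X/\Lambda(\rho_X)$, then
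\begin{equation}
\label{eq:normeq}
\|k(Y,X)\alpha-k(X+b,X)\alpha\|\le\varepsilon\,\|k(X+b,X)\alpha\|\qquad\text{for all }\alpha\in\R^n,
\end{equation}
and
\begin{equation}
\label{eq:singvals}
(1-\varepsilon)\lambda_j(K)\le\sigma_j(k(Y,X))\le(1+\varepsilon)\lambda_j(K)\qquad\text{for }j=1,\dots,n .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $q\le\operatorname{diam}\Omega$ and $\Lambda\ge1$, either hypothesis implies $\|b\|+\beta\le Cc_\varepsilon q$. We take $c_\varepsilon$ so small that this is at most $q/2$. Then $x_i+b$ and $y_i$ lie in $U_i$.

(a) Let $f\in H^\tau$ and $g=f^{\rm lo}$. For $\alpha\in\R^n$ we write
\[
\alpha^\top\big(f|_Y-f|_X\big)=\big\langle s_\alpha,\,g(\cdot+b)-g\big\rangle_k+\alpha^\top\big(g|_Y-g|_{X+b}\big)+\alpha^\top\big(f^{\rm hi}|_Y-f^{\rm hi}|_X\big).
\]
All frequencies of $g$ satisfy $\|\omega\|\le1/q$. Therefore
\[
\|g(\cdot+b)-g\|_{H^\tau}\le\frac{\|b\|}q\|f\|_{H^\tau},\qquad\|\nabla g\|_{L^2}\le q^{\min(1,\tau)-1}\|f\|_{H^\tau}.
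\]
By Eq.~\eqref{eq:pp}, $\|g|_Y-g|_{X+b}\|\le\beta[\nabla g]\le C\beta q^{-d/2}\|\nabla g\|_{L^2}$. We bound $\|\alpha\|$ by Eq.~\eqref{eq:stab} and the high frequencies by Eq.~\eqref{eq:high}, and arrive at
\[
\big|\alpha^\top(f|_Y-f|_X)\big|\le C\left(\frac{\|b\|}q+\frac\beta{q^{\max(1,\tau)}}+\Big(\frac{\|b\|+\beta}q\Big)^\gamma\right)\|s_\alpha\|_k\|f\|_k .
\]
For small $c_\varepsilon$ the prefactor is at most $\varepsilon$. The choice $f=s_{\alpha'}$ then gives
\[
|\alpha^\top(k(Y,X)-K)\alpha'|\le\varepsilon\|K^{1/2}\alpha\|\,\|K^{1/2}\alpha'\|\qquad\text{for all }\alpha,\alpha'\in\R^n,
\]
which is the claim.

(b) Let $A:=k(X+b,X)$. By part (a) with $\beta=0$, we may assume $\|K^{-1/2}AK^{-1/2}-I\|\le\varepsilon/3$. Fix $\alpha$ and put $u:=A\alpha$. Then Eq.~\eqref{eq:stab} gives
\[
\|s_\alpha\|_k^2\le2\alpha^\top u\le Cq^{-\nu}\|s_\alpha\|_k\|u\|,\qquad\text{so that}\qquad\|s_\alpha\|_k\le Cq^{-\nu}\|u\| .
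\]
Consider $f:=s_\alpha(\cdot+b)-\phi_u$. It vanishes on $X$ and satisfies $\|f\|_{H^\tau}\le Cq^{-\nu}\|u\|$, because the $H^\tau$ norm is invariant under translations. Since $\phi_u=u_i$ on $U_i$, we also have $f(x_i+b_i)=s_\alpha(y_i)-u_i$. Proposition~\ref{prop:zeros}, applied to the points $x_i+b_i$, yields
\[
\|k(Y,X)\alpha-A\alpha\|\le C\left(\frac\beta q\,\Lambda(\rho)+\Big(\frac\beta q\Big)^\gamma\right)\|A\alpha\| .
\]
For small $c_\varepsilon$ the prefactor is at most $\varepsilon/3$, which proves Eq.~\eqref{eq:normeq}. By the max-min principle, $\sigma_j(k(Y,X))/\sigma_j(A)$ lies in $[1-\varepsilon/3,1+\varepsilon/3]$. By Lemma~\ref{lem:matrix}, so does $\sigma_j(A)/\lambda_j(K)$. Multiplying the two ratios gives Eq.~\eqref{eq:singvals}.
\end{proof}

For $\beta=0$ and $\varepsilon=1/4$, part (a) recovers the lower bound in Eq.~\eqref{eq:wi}, now without translational invariance. For $b=0$, part (b) says that $\|k(Y,X)K^{-1}-I\|\le\varepsilon$. The entries of $k(Y,X)K^{-1}$ are the values of the Lagrange basis of $V_X$ at the shifted nodes, so this statement resembles Kadec's theorem on perturbed sampling of band-limited functions \cite{kadec}.

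We close the section by comparing Theorem~\ref{th:main1} with earlier approaches. The usual way to handle a loss of symmetry is to compare the norm of the perturbation with $\lambda_{\min}(K)$, as is done in \cite{blrs} for locally varying scales. For a Lipschitz continuous kernel, the entrywise estimate $\|k(Y,X)-K\|\le Cn\max_i\|y_i-x_i\|$ admits shifts of order $q^{2\tau-d}/n$. For quasi-uniform points this is $q^{2\tau}$, whereas Theorem~\ref{th:main1}(b) admits the order $q$. Bouchot and Hamm \cite{bh} study jitter for multiquadric interpolation, but they move nodes and centers together, so that the matrix stays symmetric. Hangelbroek, Narcowich and Ward \cite{hnw} obtain stable unsymmetric collocation matrices on the sphere by oversampling.

For bounded mesh ratio, our proof needs only the standard tools that also underlie Bernstein inequalities for kernel spaces \cite{nww2,sl}. Indeed, the plain bound $[\nabla g]\le Cq^{-d/2}\|\nabla g\|_{L^2}$ would give part (b) with $\rho^{\max(\tau-1,0)}$ in place of $\Lambda(\rho)$. Proposition~\ref{prop:grad} improves this factor to $\Lambda(\rho)$, and we show next that no further improvement is possible for $d\ge2$.

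\section{Optimality of the admissible shifts}
\label{sec:sharp}

In this section $\Omega=(-1,1)^d$. We write $x^{(l)}$ for the $l$-th coordinate of $x$ and $e_l$ for the $l$-th unit vector, and $R$ denotes the reflection that changes the sign of $x^{(d)}$.

\begin{theorem}[Main result 2]
\label{th:main2}
Let $\Omega=(-1,1)^d$ and let $k$ be a Sobolev kernel of smoothness $\tau>d/2$. There are constants $a_0,C>0$ such that the following holds for all $0<a\le a_0$.
\begin{enumerate}
\item[(a)] For the grid $X=a\Z^d\cap\Omega$ there are nodes $Y$ with $\max_i\|y_i-x_i\|\le Cq_X^{\max(1,\tau)}$ and a vector $\alpha\ne0$ such that $\alpha^\top k(Y,X)\alpha\le0$.
\item[(b)] Let $d\ge2$ and $a\le\ell\le1/2$. Then there are centers $X\subset\Omega$ and nodes $Y$ with
\begin{equation}
\label{eq:geometry}
\frac a3\le q_X\le a,\qquad\frac\ell2\le h_X\le\sqrt d\,\ell,\qquad\max_i\|y_i-x_i\|\le C\,\frac{q_X}{\Lambda(\rho_X)},
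\end{equation}
such that $\|k(Y,X)k(X,X)^{-1}-I\|>1/2$.
\item[(c)] If in addition $k(Rx,Rz)=k(x,z)$ for all $x,z$, as is the case for radial kernels, then $X$ and $Y$ in (b) can be chosen such that $k(Y,X)$ is singular.
\end{enumerate}
\end{theorem}

The proof uses two lemmas, which are proved in Appendices~\ref{app:alt} and \ref{app:test}. The first says that a function of moderate norm cannot follow an alternating sign pattern on a fine grid. For $z\in a\Z^d$ put $u_z:=(-1)^{z^{(1)}/a}$.

\begin{lemma}
\label{lem:alt}
Let $1\le d'\le d$ and $P=(a\Z\cap[-\frac12,\frac12])^{d'}\times\{0\}^{d-d'}$, so that $N:=|P|\asymp a^{-d'}$. If $a$ is small enough, there are weights $w_z\in[0,1]$ with $\sum_{z\in P}w_z\ge\frac34N$ such that
\[
\Big|\sum_{z\in P}w_zu_zf(z+v)\Big|\le C_1a^\nu\sqrt N\,\|f\|_k\qquad\text{for all }f\in H^\tau,\ v\in\R^d .
\]
The constant $C_1$ does not depend on $a$.
\end{lemma}

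The second provides a function of small norm that has unit slope across a hyperplane.

\begin{lemma}
\label{lem:test}
Let $d\ge2$ and $0<a\le\ell\le1$. There is $f_*\in H^\tau$ with $\|f_*\|_k\le Ca^{3/2-\tau}/\Lambda(\ell/a)$ such that
\[
f_*(x)=x^{(d)}\ \text{ on }[-1,1]^{d-1}\times[-\tfrac a4,\tfrac a4],\qquad f_*(x)=0\ \text{ for }|x^{(d)}|\ge\ell .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main2}]
For any $X$, moving two closest points to their midpoint produces two equal rows in $k(Y,X)$. Hence shifts of length $q_X$ can always make the matrix singular. We call this the trivial choice of $Y$.

(a) For $\tau\le1$ we use the trivial choice. Let $\tau>1$ and put $y_z:=z-\beta u_ze_1$ for $z\in X$, where $\beta=La^\tau$. The number $L$ is fixed at the end, and no constant below depends on it. Given $L$, we take $a_0$ so small that $\beta\le a/4=q_X/2$.

Let $s_0\in V_X$ satisfy $s_0|_X=u$. Lemma~\ref{lem:alt} with $d'=d$ gives $\|s_0\|_k\ge ca^{-\nu}\sqrt N\ge ca^{-\tau}$. Fix $f\in C_c^\infty(\R^d)$ with $f(x)=x^{(1)}$ on $[-2,2]^d$, and define $\alpha$ by
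\[
s_\alpha=s_{f,X}+\mu s_0,\qquad\mu:=2\|f\|_k/\|s_0\|_k\le Ca^\tau .
\]
Then $\|s_\alpha\|_k\le3\|f\|_k$, hence $\|\alpha\|\le Ca^{-\nu}$ by Eq.~\eqref{eq:stab}, and
\[
\alpha^\top u=\langle s_\alpha,s_0\rangle_k\ge\|f\|_k\|s_0\|_k\ge ca^{-\tau}.
\]
The function $v:=s_\alpha-f-\mu\phi_u$ vanishes on $X$. It satisfies $\|v\|_k\le C$ by Eq.~\eqref{eq:stab}, because $\|u\|\le Ca^{-d/2}$. The mesh ratio of the grid is bounded, so Proposition~\ref{prop:zeros} gives $\|v|_Y\|\le Ca^\nu$. Since $s_\alpha|_Y-s_\alpha|_X=-\beta u+v|_Y$, we obtain
\[
\alpha^\top k(Y,X)\alpha=\|s_\alpha\|_k^2-\beta\,\alpha^\top u+\alpha^\top v|_Y\le C-cL .
\]
This is negative for large $L$.

(b) We place a fine zigzag layer inside a coarse grid. Let $P$, $N$ and $w_z$ be as in Lemma~\ref{lem:alt} with $d'=d-1$. For $|t|\le a/4$ define
\[
x_z(t):=z+tu_ze_d\quad(z\in P),\qquad Z:=\{x\in\ell\Z^d\cap\Omega:x^{(d)}\ne0\},\qquad X_t:=\{x_z(t):z\in P\}\cup Z .
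\]
Distinct points of $X_t$ are at least $3a/4$ apart, and neighbors in the layer are at most $2a$ apart. Every point of $\Omega$ is within $\sqrt d\,\ell$ of $Z$, and the point $\frac32\ell e_d\in\Omega$ has distance at least $\ell/2$ from $X_t$. So each $X_t$ satisfies the first two conditions in Eq.~\eqref{eq:geometry}. In particular $\Lambda(\rho_{X_t})\le C\Lambda(\ell/a)$, and for the third condition it suffices to use shifts of length at most $Ca/\Lambda(\ell/a)$.

Let $f_*$ be the function from Lemma~\ref{lem:test}. It satisfies $f_*|_Z=0$ and $f_*(x_z(t))=tu_z$. Put
\begin{equation}
\label{eq:t1}
t_1:=5C_1a^\nu N^{-1/2}\|f_*\|_k\le C_2\,\frac{a^{\nu+(d-1)/2+3/2-\tau}}{\Lambda(\ell/a)}=\frac{C_2\,a}{\Lambda(\ell/a)} .
\end{equation}
If $t_1>a/4$, then $\Lambda(\ell/a)<4C_2$, and $X=X_0$ with the trivial choice of $Y$ proves both (b) and (c). From now on let $t_1\le a/4$.

Take $X=X_{t_1}$, $Y=X_0$ and $s=s_{f_*,X}$, so that $\|s|_X\|=t_1\sqrt N$. Suppose that $\|k(Y,X)k(X,X)^{-1}-I\|\le1/2$. Then $\|s|_Y-s|_X\|\le\frac12t_1\sqrt N$, and thus
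\[
\sum_{z\in P}w_zu_zs(z)\ge t_1\sum_{z\in P}w_z-\sqrt N\,\big\|s|_Y-s|_X\big\|\ge\tfrac14t_1N .
\]
By Lemma~\ref{lem:alt} and $\|s\|_k\le\|f_*\|_k$, the left-hand side is at most $C_1a^\nu\sqrt N\|f_*\|_k=\frac15t_1N$. This is a contradiction.

(c) We show that $k(X_{-t},X_t)$ is singular for some $t\in(0,t_1)$. The closed subspace $\mathcal H_Z=\{f\in H^\tau:f|_Z=0\}$, equipped with the norm $\|\cdot\|_k$, has the reproducing kernel
\[
k_Z(x,x')=k(x,x')-k(x,Z)k(Z,Z)^{-1}k(Z,x').
\]
Taking the Schur complement with respect to the unshifted points $Z$ gives
\[
\det k(X_{-t},X_t)=\det k(Z,Z)\cdot\det S(t),\qquad S(t):=\big(k_Z(x_z(-t),x_{z'}(t))\big)_{z,z'\in P}.
\]
Since $RZ=Z$, the kernel $k_Z$ is invariant under $R$ as well. Together with $x_z(-t)=Rx_z(t)$, this shows that $S(t)$ is a \emph{symmetric} matrix. It depends continuously on $t$, and $S(0)$ is positive definite. It is therefore enough to find $\alpha$ with $\alpha^\top S(t_1)\alpha<0$, because the smallest eigenvalue of $S(t)$ then passes through zero.

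Let $\alpha_z:=w_zu_z$ and $s_\pm:=\sum_{z\in P}\alpha_zk_Z(\cdot,x_z(\pm t_1))\in\mathcal H_Z$. Then
\[
4\,\alpha^\top S(t_1)\alpha=4\langle s_+,s_-\rangle_k=\|s_++s_-\|_k^2-\|s_+-s_-\|_k^2 .
\]
Whatever the sign $u_z$ is, the pair $\{x_z(t_1),x_z(-t_1)\}$ equals $\{z+t_1e_d,z-t_1e_d\}$. For every $f\in\mathcal H_Z$ we thus have
\[
\langle s_++s_-,f\rangle_k=\sum_{z\in P}w_zu_z\big(f(z+t_1e_d)+f(z-t_1e_d)\big),
\]
and Lemma~\ref{lem:alt} yields $\|s_++s_-\|_k\le2C_1a^\nu\sqrt N$. In the difference, on the other hand, the alternating signs cancel. Testing with $f_*\in\mathcal H_Z$ gives
\[
\langle s_+-s_-,f_*\rangle_k=\sum_{z\in P}w_zu_z\cdot2t_1u_z\ge\tfrac32t_1N .
\]
By Eq.~\eqref{eq:t1} this implies $\|s_+-s_-\|_k\ge\frac{15}2C_1a^\nu\sqrt N$. Hence $\alpha^\top S(t_1)\alpha<0$.
\end{proof}

That some choice of distinct nodes makes $k(Y,X)$ singular for $d\ge2$ is a consequence of Mairhuber's theorem \cite{mairhuber}. Its usual proof also follows a determinant along a motion of the nodes, but it exchanges two of them and so needs shifts of at least the size of $q_X$. Singular unsymmetric collocation matrices for differential equations were found by Hon and Schaback \cite{hs}. In Theorem~\ref{th:main2}(c) with large $\Lambda(\rho_X)$, the shifts are much smaller than $q_X$, and $Y$ is the mirror image of $X$. In particular, $k(Y,Y)=k(X,X)$ although $k(Y,X)$ is singular.

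The two main results together determine the admissible shifts when only the separation distance is known, which is the setting of Eq.~\eqref{eq:wi}.

\begin{cor}
\label{cor:radius}
Let $d\ge2$, $\Omega=(-1,1)^d$, and let $k$ be a radial Sobolev kernel of smoothness $\tau>d/2$. Let $\beta^*(q)$ be the supremum of all $\beta$ such that $k(Y,X)$ is invertible whenever $X\subset\Omega$, $q_X\ge q$ and $\max_i\|y_i-x_i\|\le\beta$. Then, as $q\to0$,
\[
\beta^*(q)\asymp\begin{cases}q,&\tau<3/2,\\ q\,(\log(1/q))^{-1/2},&\tau=3/2,\\ q^{\tau-1/2},&\tau>3/2 .\end{cases}
\]
\end{cor}

\begin{proof}
The right-hand side is comparable to $q/\Lambda(1/q)$. The lower bound follows from Theorem~\ref{th:main1}(b), since $\rho_X\le2\sqrt d/q$. For the upper bound we apply Theorem~\ref{th:main2}(c) with $a=3q$ and $\ell=1/2$, which gives $q\le q_X\le3q$ and $\rho_X\ge1/(12q)$.
\end{proof}

\begin{rem}
\label{rem:d1}
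The assumption $d\ge2$ cannot be dropped from Corollary~\ref{cor:radius}. For $d=1$ and integer $\tau$, the Mat\'ern kernel is a P\'olya frequency function. By the Schoenberg--Whitney theorem \cite{schoenberg}, $k(Y,X)$ is then invertible whenever $\max_i|y_i-x_i|<q_X$.
\end{rem}

\section{Applications and examples}
\label{sec:appl}

\subsection{Interpolation at shifted nodes}

In the range of Theorem~\ref{th:main1}(b), interpolation from $V_X$ at the nodes $Y$ is almost as well conditioned as interpolation at $X$, and almost as accurate in the native space norm.

\begin{cor}
\label{cor:interp}
Let $\Omega$, $k$ and $\varepsilon$ be as in Theorem~\ref{th:main1}. There is $c_\varepsilon>0$ such that the following holds whenever $X\subset\Omega$ and $\max_i\|y_i-x_i\|\le c_\varepsilon q_X/\Lambda(\rho_X)$. We have
\[
\sigma_{\min}(k(Y,X))\ge cq_X^{2\tau-d},\qquad\operatorname{cond}(k(Y,X))\le\frac{1+\varepsilon}{1-\varepsilon}\operatorname{cond}(k(X,X)).
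\]
For every $f\in H^\tau$ there is a unique $s\in V_X$ with $s|_Y=f|_Y$, and it satisfies
\[
\|f-s\|_k\le\sqrt{1+\varepsilon^2}\,\min_{v\in V_X}\|f-v\|_k .
\]
\end{cor}

\begin{proof}
We may assume $\varepsilon\le1/2$. The matrix estimates and the unique solvability follow from Eqs.~\eqref{eq:stab} and \eqref{eq:singvals}. The function $v:=s-s_{f,X}\in V_X$ agrees on $Y$ with $f-s_{f,X}$, which vanishes on $X$. Moreover, $v$ is the orthogonal projection of $\phi_u$ onto $V_X$, where $u=v|_X$. Using Eq.~\eqref{eq:stab}, Eq.~\eqref{eq:normeq} with $b=0$, and Proposition~\ref{prop:zeros}, we get
\[
\|v\|_k\le Cq_X^{-\nu}\big\|v|_X\big\|\le2Cq_X^{-\nu}\big\|v|_Y\big\|\le C'(c_\varepsilon+c_\varepsilon^\gamma)\|f-s_{f,X}\|_k\le\varepsilon\|f-s_{f,X}\|_k
\]
for small $c_\varepsilon$. The claim follows because $v$ is orthogonal to $f-s_{f,X}$.
\end{proof}

\subsection{Mat\'ern kernels}

Table~\ref{tab:matern} evaluates Corollary~\ref{cor:radius} for three common kernels $k(x,z)=\varphi(\|x-z\|)$. The exponential kernel in the plane is exactly the critical case.

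\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
$\varphi(r)$ & $\tau$ & $d=2$ & $d=3$\\
\hline
$e^{-r}$ & $(d+1)/2$ & $q\,(\log(1/q))^{-1/2}$ & $q^{3/2}$\\
$(1+r)e^{-r}$ & $(d+3)/2$ & $q^2$ & $q^{5/2}$\\
$(3+3r+r^2)e^{-r}$ & $(d+5)/2$ & $q^3$ & $q^{7/2}$\\
\hline
\end{tabular}
\caption{Order of $\beta^*(q)$ for Mat\'ern kernels. For centers of bounded mesh ratio, shifts of order $q$ are admissible in all six cases.}
\label{tab:matern}
\end{table}

The mechanism behind Theorem~\ref{th:main2}(c) can be checked by hand with three points. Let $d=2$ and $\varphi(r)=(1+r)e^{-r}=1-\frac12r^2+\frac13r^3+O(r^4)$. Take $X=\{(-a,t),(0,-t),(a,t)\}$ and $Y=RX$, with $t=\theta a^{3/2}$ and $0\le\theta\le1$. The matrix $k(Y,X)$ leaves the space of vectors $(\alpha_1,\alpha_2,\alpha_1)$ invariant, and its determinant on this space is
\[
\varphi(2t)\Big(\varphi(2t)+\varphi\big(2\sqrt{a^2+t^2}\big)\Big)-2\varphi(a)^2=\Big(\frac43-8\theta^2\Big)a^3+O(a^4).
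\]
For small $a$ it vanishes at some $\theta$ close to $1/\sqrt6$. So three points already give a singular matrix for shifts of order $q^{3/2}$. A full row of $N\asymp1/q$ points gains the factor $N^{-1/2}$ in Eq.~\eqref{eq:t1} and reaches the optimal order $q^2$.

\section{Conclusion and outlook}
\label{sec:outlook}

We extended the spectral equivalence of \cite{wi} from a common shift to individual shifts, for Sobolev kernels and centers in bounded Lipschitz domains. Rayleigh quotients tolerate shifts of order $q_X^{\max(1,\tau)}$, and singular values tolerate shifts of order $q_X/\Lambda(\rho_X)$. Examples in a cube show that the first order is optimal for all these kernels, and that the second is optimal even for invertibility if $d\ge2$ and the kernel is radial.

Some questions remain open. For kernels without a reflection symmetry, we showed for $d\ge2$ that the range of Eq.~\eqref{eq:normeq} is optimal, but we did not construct singular matrices at that scale. For $d=1$, Remark~\ref{rem:d1} raises the question whether shifts of order $q_X$ preserve invertibility for every Sobolev kernel. Finally, our constants are not explicit, and it would be interesting to know the analogue of Kadec's constant $1/4$ for grids in dimension $d\ge2$.

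\appendix

\section{Proof of Lemma~\ref{lem:alt}}
\label{app:alt}

Consider the normalized difference operator
\[
\Delta f(x):=2^{-m}\sum_{l=0}^m(-1)^l\binom ml f(x+lae_1).
\]
It annihilates polynomials of degree less than $m$, so Eq.~\eqref{eq:bh} gives $|\Delta f(x)|\le Ca^\nu|f|_{H^\tau(B_{ma}(x))}$. Let $P':=\{z\in P:z+mae_1\in P\}$. This set omits $m$ points from each row of $P$ in direction $e_1$, so $|P'|\ge\frac34N$ for small $a$. For $z\in P$ define
\[
w_z:=2^{-m}\sum_{\substack{0\le l\le m\\ z-lae_1\in P'}}\binom ml\in[0,1].
\]
Then $\sum_{z\in P}w_z=|P'|$. Since $(-1)^lu_z=u_{z+lae_1}$, we have
\[
\Big|\sum_{z\in P}w_zu_zf(z+v)\Big|=\Big|\sum_{z\in P'}u_z\,\Delta f(z+v)\Big|\le Ca^\nu\sqrt N\Big(\sum_{z\in P'}|f|^2_{H^\tau(B_{ma}(z+v))}\Big)^{1/2}.
\]
No point lies in more than $(2m+1)^d$ of these balls, so the last factor is at most $C\|f\|_k$. \qed

\section{Proof of Lemma~\ref{lem:test}}
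\label{app:test}

Fix $\psi_1\in C_c^\infty(-1,1)$ with $\psi_1(t)=t$ for $|t|\le1/4$, and put $\psi_r(t):=r\psi_1(t/r)$. By scaling,
\begin{equation}
\label{eq:psi}
\|\psi_r\|_{H^\mu(\R)}\le r^{3/2-\mu}\|\psi_1\|_{H^\mu(\R)}\qquad\text{for }0<r\le1,\ \mu\ge0 .
\end{equation}
Every convex combination $\psi$ of functions $\psi_r$ with $a\le r\le\ell$ satisfies $\psi(t)=t$ for $|t|\le a/4$ and $\psi(t)=0$ for $|t|\ge\ell$. We claim that one of them has
\[
\|\psi\|_{H^\tau(\R)}\le Ca^{3/2-\tau}/\Lambda(\ell/a).
\]
By Eq.~\eqref{eq:psi} we can take $\psi=\psi_a$ for $\tau<3/2$ and $\psi=\psi_\ell$ for $\tau>3/2$. For $\tau=3/2$ let $J:=1+\lfloor\log_2(\ell/a)\rfloor$ and $\psi:=J^{-1}\sum_{j=0}^{J-1}\psi_{2^ja}$. For $i\le j$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:psi} give
\[
\big|\langle\psi_{2^ia},\psi_{2^ja}\rangle_{H^{3/2}(\R)}\big|\le\|\psi_{2^ia}\|_{H^1(\R)}\|\psi_{2^ja}\|_{H^2(\R)}\le C2^{(i-j)/2}.
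\]
Summing over $i$ and $j$ yields $\|\psi\|^2_{H^{3/2}(\R)}\le C/J$, which proves the claim.

Finally, fix $\chi\in C_c^\infty(\R^{d-1})$ with $\chi=1$ on $[-1,1]^{d-1}$, and set $f_*(x',t):=\chi(x')\psi(t)$. Since $1+\|\omega'\|^2+\omega_d^2\le(1+\|\omega'\|^2)(1+\omega_d^2)$, we have $\|f_*\|_{H^\tau}\le\|\chi\|_{H^\tau(\R^{d-1})}\|\psi\|_{H^\tau(\R)}$. \qed

\end{document}
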